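# An Iterated Refinement Approach to Mixed-data Matrix Completion with Sharp Entrywise Bounds for Arbitrary Initial Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed-data matrix completion, two rounds of regressions can turn an estimate that is accurate on average into one that is accurate in every entry. Unless the data are split, the known error bound loses a factor $\pi^{-1/2}$, where $\pi$ is the sampling rate. This paper asks how many further rounds can replace data splitting when nothing is known about the initial estimate except its Frobenius error. We show that the factor $\pi^{-1/2}$ is sharp, and that for an $n\times n$ matrix each further round divides it by a factor of order $(n\pi)^{1/2}$. Under very sparse sampling, the worst-case error has a cutoff at $\log n/\log(n\pi)$ rounds, which no local procedure can improve. The upper bound holds for all initial estimates simultaneously. It is proved by a leave-one-out argument in an algebra of power series.

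## 1 Introduction

Ratings, test responses and survey answers are often stored in large matrices that are mostly unobserved and whose columns have different types. Generalized latent factor models (GLFMs) describe such data through a low-rank matrix of natural parameters. Many estimators of this matrix are known to be accurate in the Frobenius norm (e.g., Davenport et al., 2014). Decisions about individual users or examinees, however, require accuracy in every entry.

Chen and Li (2022) proposed a general way to close this gap. Given any initial estimate with root mean squared error $e$, they run one regression per row and then one per column. Up to logarithms, the entrywise error is at most $\pi^{-1/2}e$, provided that $e\ll\pi^{1/2}$. They remove the factor $\pi^{-1/2}$ by data splitting, and leave open whether the bound without splitting can be improved. Splitting requires the initial estimator to be refitted, and it did not help in their simulations.

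Leave-one-out arguments avoid splitting in linear models (Abbe et al., 2020; Ma et al., 2020) and in non-linear ones (Cui and Xu, 2026; Huang and Gu, 2026). In particular, Huang and Gu (2026) obtain rowwise bounds and inference for GLFMs from a specific spectral initializer, which they show to be stable under the removal of a row or column. A Frobenius bound does not imply such stability. Alternating minimization without resampling has also been analyzed in the spectral norm (Li et al., 2016), and for noiseless rank-one matrices on graphs of small diameter (Gamarnik and Misra, 2016).

This paper asks a question that, to our knowledge, has not been considered: *if the initial estimate may depend on the data in an arbitrary way, how many rounds of regressions replace data splitting?* Let $d=(n\wedge p)\pi$. We prove that after $k$ rounds the loss factor is at most $\pi^{-1/2}d^{-(k-2)/2}$, up to a constant per round. When $n$ and $p$ are comparable, we prove a matching lower bound for the method, and a lower bound for all procedures that pass information along observed entries. After logarithmically many rounds, every initial estimate with a small constant error is upgraded to the rate that would be obtained if one factor were known.

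Round counts of order $\log n/\log\log n$ are familiar from the recovery of discrete labels (Wang et al., 2020), where rounding erases small errors at each step. Continuous factors have no such mechanism, and a direct induction multiplies the statistical error by a constant in every round. We avoid this by treating the influence of the initial estimate as a formal variable. One leave-one-out argument, carried out for power series in that variable, then covers all initial estimates at once.

Section 2 describes the model, Section 3 the procedures, and Section 4 the results. Section 5 discusses their scope. All theorems are proved in the supplementary material.

## 2 Mixed-data Matrix Completion

### 2.1 Notation

We write $|\cdot|$ for the norm of a Euclidean or Hilbert space. The Frobenius, spectral and entrywise maximum norms of a matrix are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$. Limits are taken as $N=n+p\to\infty$. Positive constants $c$ and $C$ may change between appearances. They depend only on the constants in the assumptions and on $\gamma$ and $K$ in Section 4.1. We write $a\lesssim b$ if $a\le Cb$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\gg b$ if $a/b\to\infty$.

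### 2.2 Problem Setup

The entry $Y_{ij}$ of an $n\times p$ data matrix has density
$$\exp\big[\phi_j^{-1}\{ym^*_{ij}-b_j(m^*_{ij})\}+c_j(y,\phi_j)\big],$$
where $b_j$ is known and $M^*=(m^*_{ij})$ has rank $r$. The entry is observed if $\omega_{ij}=1$, which has probability $\pi_{ij}$. All $Y_{ij}$ and $\omega_{ij}$ are independent. We put
$$\pi=\max_{i,j}\pi_{ij},\qquad d=(n\wedge p)\pi,\qquad \epsilon=(\log N/d)^{1/2}.$$
The rate $\epsilon$ is that of the largest error among $n\vee p$ regressions with $d$ observations each and known covariates. The *observation graph* has the rows and columns as vertices, and joins $i$ to $j$ when $\omega_{ij}=1$.

## 3 Iterated Refinement

### 3.1 Refinement with $k$ Rounds

Let $\ell_{ij}(m)=\omega_{ij}\{Y_{ij}m-b_j(m)\}$.

**Method 1 (Refinement Procedure with $k$ Rounds).**

- **Input:** The observed data, an initial estimate $\hat M$, a radius $R$, and an integer $k\ge2$.
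- **Step 1.** Let $\hat V$ contain the top $r$ right singular vectors of $\hat M$. Obtain $A^{(0)}$ by projecting each row of $\sqrt p\,\hat V$ onto the ball of radius $R$.
- **Step 2.** For $t=1,\dots,k$, compute
$$\theta_i^{(t)}\in\arg\max_{|\theta|\le R}\sum_j\ell_{ij}(\theta^Ta_j^{(t-1)})\ \text{ for all } i,\quad\text{if $t$ is odd},$$
$$a_j^{(t)}\in\arg\max_{|a|\le R}\sum_i\ell_{ij}(a^T\theta_i^{(t-1)})\ \text{ for all } j,\quad\text{if $t$ is even}.$$
- **Output:** $\tilde M^{(k)}=\Theta A^T$, formed from the last two iterates.

Step 2 is alternating maximization of the constrained joint likelihood of Chen, Li and Zhang (2019). If $k=2$ and the constraints are inactive, the method is the procedure of Chen and Li (2022) without splitting.

We study the worst-case error
$$\mathrm{Err}_k(e)=\sup\big\{\|\tilde M^{(k)}-M^*\|_{\max}:\ \|\hat M-M^*\|_F\le e\sqrt{np}\big\},$$
where the supremum also covers all ways of breaking ties. It is taken after the data are drawn, so $\hat M$ may depend on them arbitrarily.

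**Theorem 1 (An informal version of Theorems 2 and 3).** *Let $n\asymp p$ and $d^{-1/2}\le e\le c$, and put*
$$L_k=\pi^{-1/2}d^{-(k-2)/2}.$$
*Up to a constant factor per round, $\mathrm{Err}_k(e)$ equals $\min\{1,L_ke\}$ while $L_k$ is large. Afterwards, $\mathrm{Err}_k(e)\lesssim\epsilon+\gamma^ke$ for a constant $\gamma<1$.*

To see where $L_k$ comes from, note that a vector computed in round $k-1$ depends on about $d^{k-1}$ initial loadings. Multiplying these loadings by $1+\tau$ rescales that vector, and none of the regressions involved fits any worse. The change costs only $\tau(d^{k-1}/p)^{1/2}\asymp\tau/L_k$ in root mean squared error.

### 3.2 Local Refinements

A general refinement receives factors $(\hat\Theta,\hat A)$ with $\hat A^T\hat A=pI_r$ and returns $\tilde\Theta\tilde A^T$. All four factors have $r$ columns. We call the refinement *$s$-local* if each $\tilde\theta_i$ is a measurable function of

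- the whole missing pattern,
- the input vectors at vertices within graph distance $s$ of $i$, and
- the observed entries between these vertices.

No restriction is placed on $\tilde A$, and the roles of rows and columns may be exchanged. Method 1 is $(k-1)$-local. Variants with robust losses, gradient steps or message passing are also local. We write $\mathrm{Err}(e)$ for the supremum of the entrywise error over inputs with $\|\hat\Theta\hat A^T-M^*\|_F\le e\sqrt{np}$.

## 4 Theoretical Results

### 4.1 Assumptions and useful quantities

**Assumption 1.** Each $b_j$ belongs to a fixed finite list of real analytic functions on $\mathbb R$ with positive second derivative. Moreover, $\phi_j\lesssim1$ and $\min_{i,j}\pi_{ij}\asymp\pi$.

**Assumption 2.** The rank $r$ and the radius $R$ are fixed, and $\sigma_r(M^*)\asymp\sqrt{np}$. For the singular value decomposition $M^*=U^*D^*V^{*T}$, the rows of $\Theta^*=U^*D^*/\sqrt p$ and $A^*=\sqrt p\,V^*$ have norm at most $R/2$.

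**Assumption 3.** $d\gg(\log N)^3$.

This is the fixed-rank regime of Chen and Li (2022), with the variable types allowed to differ. A cumulant function that is finite on $\mathbb R$ is automatically analytic. Thus any mixture of normal, binomial and Poisson columns is covered, provided that the binomial sizes are bounded.

Let $q_{ij}=\pi_{ij}b_j''(m^*_{ij})/\pi$, and let $q_{\min}$ and $q_{\max}$ be its extreme values. Both are of constant order. We fix any constant $K>0$ and any $\gamma$ with
$$\limsup\frac{q_{\max}-q_{\min}}{q_{\max}+q_{\min}}<\gamma<1 .$$

### 4.2 Error analysis for Method 1

**Theorem 2.** *Under Assumptions 1–3, there are constants $c,C$ such that the following holds for every non-random $e\in[d^{-1/2},c]$. With probability converging to 1, for all $2\le k\le K\log N$,*
$$\mathrm{Err}_k(e)\le C(\epsilon+\gamma^ke)+C^kL_k\,e .$$

**Remark 1.** The constant in the first term does not grow with $k$, and the condition $e\ll\pi^{1/2}$ is not needed. One extra round removes the loss whenever $\pi\ge(n\wedge p)^{-1/2}$. At the dimensions and overall sampling rate of the MovieLens data in Chen and Li (2022), $L_2\approx4.0$ and $L_3\approx0.5$.

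**Theorem 3.** *Suppose that Assumptions 1–3 hold and that either $n\asymp p$ or $k=2$. There are constants $c,C$ such that, with probability converging to 1,*
$$\mathrm{Err}_k(e)\ge c\min\{1,\ C^{-k}L_k\,e\}$$
*for all $e>0$ and all $2\le k\le K\log N$ with $L_k\ge C^k$. For $k=2$, the bound also holds for the procedure of Chen and Li (2022) without splitting, with their constant $C_2$ equal to $R/\sqrt p$.*

**Remark 2.** Theorem 3 holds at every $M^*$ satisfying Assumption 2. Hence the factor $\pi^{-1/2}$ of Chen and Li (2022) cannot be improved under a Frobenius bound alone.

The following corollaries assume the conditions of Theorem 2. Their conclusions hold with probability converging to 1.

**Corollary 1 (Polynomial sparsity).** *Let $n\asymp p$ and $d\asymp n^\alpha$ with $0<\alpha<1$, and let $k$ be fixed. Then*
$$\mathrm{Err}_k(e)\asymp\min\{1,\ n^{\{1-(k-1)\alpha\}/2}e\}\quad\text{if }(k-1)\alpha<1,$$
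*and $\mathrm{Err}_k(e)\lesssim\epsilon+e$ otherwise.*

Thus exactly $1+\lceil1/\alpha\rceil$ rounds are needed to replace data splitting. Taking $e=d^{-1/2}$, the minimax Frobenius rate, shows that all rate-optimal inputs yield entrywise consistency if and only if $k\alpha>1$.

**Corollary 2 (Cutoff).** *Let $n\asymp p$, $d=n^{o(1)}$ and $k_*=\log n/\log d$. For every fixed $\kappa\in(0,1)$,*
$$\mathrm{Err}_k(e)\ge c\quad\text{for }2\le k\le(1-\kappa)k_*,$$
$$\mathrm{Err}_k(e)\lesssim\epsilon+\gamma^ke=o(1)\quad\text{for }(1+\kappa)k_*\le k\le K\log N.$$

The number $k_*$ is the radius at which a ball in the observation graph can first contain most vertices.

**Corollary 3 (Forgetting the initial error).** *For any aspect ratio, $\mathrm{Err}_k(c)\lesssim\epsilon$ when $k=\lceil8\log N/\log d+\log d/\log(1/\gamma)\rceil$.*

For example, the nuclear-norm estimator of Davenport et al. (2014) for binary data has $e\asymp d^{-1/4}$. The bound for data splitting inherits this slow rate, whereas Corollary 3 does not.

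### 4.3 A lower bound for all local refinements

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, $r=2$, and $n\asymp p$ are even. There are constants $c,C$ with the following property. Let $s\ge1$ satisfy $\beta=(Cd)^s/n\to0$. For every $s$-local refinement and every non-random $e>0$, there is an $M^*$ satisfying Assumption 2 with $R=3$ such that, with probability converging to 1,*
$$\mathrm{Err}(e)\ge c\,\frac{\log(1/\beta)}{\log N}\,\min\{1,\ \beta^{-1/2}e\}.$$
*If $e\ge C\beta^{1/2}$, the right-hand side can be replaced by $c$.*

**Remark 3.** For $s=k-1$, $\beta^{-1/2}$ equals $L_k$ up to a constant per round. In the first case of Corollary 1, the ratio of logarithms is bounded below. So, already at rank two, no local refinement improves the rate in that case or the location of the cutoff in Corollary 2.

## 5 Discussions

This paper determines how the cost of reusing data decreases with the number of refinement rounds. The lower bounds concern what a Frobenius bound can guarantee. They do not say that a particular initial estimator behaves badly, and Theorem 4 does not cover non-local steps.

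Several questions remain. We have not identified the best constant per round, and for $k\ge3$ our lower bounds require $n\asymp p$. Theorem 2 is restricted to $O(\log N)$ rounds, which suffices for the rate $\epsilon$. Diverging ranks and weak factors are not treated.

---

# Supplementary Material

## A Proof of Theorem 2

Section A.1 bounds the random parts of the score functions, and Section A.2 controls the iterates in mean square. Section A.3 constructs an entrywise accurate reference sequence and compares it with the iterates. Throughout, $N$ is sufficiently large.

We treat rows and columns alike. For a vertex $v$, sums over $u$ run over the opposite side, and $\omega_{vu}$, $b_{vu}$, $m^*_{vu}$ and so on refer to the corresponding entry. Let $w_u=1/n$ for rows and $w_u=1/p$ for columns. For an array $x$ of vectors indexed by one side, put
$$\|x\|^2=\sum_uw_u|x_u|^2,\qquad\|x\|_\infty=\max_u|x_u|.$$
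Note that $w_u/\pi\le1/d$. We write $x^*$ for the true factors, on whichever side is relevant.

Define
$$Z_{vu}=\omega_{vu}\{Y_{vu}-b_{vu}'(m^*_{vu})\},\quad W_{vu}=\omega_{vu}-\pi_{vu},\quad f_{vu}(\xi,a)=\{b_{vu}'(m^*_{vu})-b_{vu}'(\xi^Ta)\}a .$$
The normalized score of the regression at $v$ with covariates $x$ is $S_v=\bar S_v+E_v$, where
$$\bar S_v(\xi;x)=\pi^{-1}\sum_uw_u\pi_{vu}f_{vu}(\xi,x_u),\qquad E_v(\xi;x)=\pi^{-1}\sum_uw_u\{Z_{vu}x_u+W_{vu}f_{vu}(\xi,x_u)\}.$$

An invertible matrix $G$ acts on factors by $\theta_i\mapsto G\theta_i$ and $a_j\mapsto G^{-T}a_j$. We denote this action by $G\cdot x$. It preserves all products $\theta_i^Ta_j$.

A *trajectory* is a sequence $x^0,\dots,x^k$ on alternating sides, starting with the columns, such that $\|x^t\|_\infty\le2R$ and each $x_v^t$ with $t\ge1$ maximizes its likelihood given $x^{t-1}$ over a convex set. This set must lie between the centered balls of radii $3R/4$ and $2R$. If $\|G-I\|_2\le1/10$, applying $G^{-1}$ to the iterates of Method 1 gives a trajectory.

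### A.1 Bounds for the score functions

**Lemma 1.** *Let $X$ be $Z$ or $W$.*

*(a) With probability converging to 1, $\|X\|_2\le C\pi(np/d)^{1/2}$, and $\sum_uw_u(|X_{vu}|+X_{vu}^2)\le C\pi$ for all $v$.*

*(b) Fix $v$. Let $(h_u)$ lie in the unit ball of a separable Hilbert space and be independent of $(X_{vu})_u$. Then $|\pi^{-1}\sum_uw_uX_{vu}h_u|\le C\epsilon$ with probability at least $1-N^{-5}$.*

*Proof.* The exponential family form gives $\mathbb E\exp|Y_{vu}-b_{vu}'(m^*_{vu})|\le C$. Hence the entries of $X$ are independent and centered, and
$$\mathbb E\exp|X_{vu}|\le1+C\pi.\tag{1}$$

Independent centered Hilbert-valued variables with $\sum_u\mathbb E|\xi_u|^m\le m!\sigma^2/2$ for all $m\ge2$ satisfy
$$\mathbb P\Big(\Big|\sum_u\xi_u\Big|\ge t\Big)\le2\exp\{-t^2/(2\sigma^2+2t)\}$$
(Pinelis, 1994, Theorem 3.3). By (1), this applies conditionally on $(h_u)$ with $\sigma^2=C\pi/w_u$, which gives (b). The bound on $\sum_uw_u|X_{vu}|$ follows from (1) and the exponential Markov inequality.

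For the remaining bounds, consider an $n'\times p'$ submatrix with $D=(n'\vee p')\pi\ge(\log N)^2$. Put $T=(D/\log N)^{1/2}\ge D^{1/4}$, and let $X^>$ keep the entries exceeding $T$ in absolute value. By (1),
$$\mathbb E\exp(|X^>_{vu}|/2)\le1+C\pi\exp(-T/2).$$
Since $D\exp(-T/2)\le C$, all absolute row and column sums of $X^>-\mathbb EX^>$ are at most $C\log N$ with probability $1-O(N^{-7})$. Its spectral norm is then at most $C\log N\le C\sqrt D$.

A matrix with independent centered entries bounded by $2T$, whose row and column sums of variances are at most $\sigma^2$, has norm above $C\sigma+t$ with probability at most $N\exp(-ct^2/T^2)$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Apply this to the remaining part with $\sigma^2=CD$ and $t=C\sqrt D$. The submatrix therefore has norm at most $C\sqrt D$ with probability $1-O(N^{-7})$. Taking the whole matrix, each row and each column proves (a). ∎

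Let $\mathcal G$ be the event that (a) holds and that (b) holds at every $v$ for the non-random arrays $x_u^*$, $x_u^*x_u^{*T}$ and $b_{vu}''(m^*_{vu})x_u^*x_u^{*T}$, rescaled by constants. Then $\mathbb P(\mathcal G)\to1$, and we work on $\mathcal G$.

Differentiating the scores gives two facts, valid for $|\xi|\le2R$ and $\|x\|_\infty\le2R$:
$$-\nabla\bar S_v(\xi;x)\succeq cI\quad\text{if the eigenvalues of }\textstyle\sum_uw_ux_ux_u^T\text{ are bounded below},\tag{2}$$
$$-\nabla S_v(\xi;x)\succeq cI\quad\text{if }\|x-x^*\|_\infty\le c.\tag{3}$$
For (3), we used $\pi^{-1}\sum_uw_u\omega_{vu}x_u^*x_u^{*T}\succeq(c-C\epsilon)I$ and $\pi^{-1}\sum_uw_u\omega_{vu}\le C$.

**Lemma 2.** *Let $\Phi$ be a fixed smooth function, which may depend on the column type. Let $s_v$ and $t_u$ be any points in a fixed bounded set of fixed dimension. The map $(\mathcal Kh)_v=\pi^{-1}\sum_uw_uX_{vu}\Phi(s_v,t_u)h_u$ satisfies*
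$$\|\mathcal Kh\|\le Cd^{-1/2}\|h\|,\qquad\|\mathcal Kh\|_\infty\le C\pi^{-1/2}\|h\|\tag{4}$$
*for all Hilbert-valued $h$. Consequently, for all arrays $\xi,x,y$ bounded by $2R$,*
$$\|(E_v(\xi_v;x))_v\|\le Cd^{-1/2},\tag{5}$$
*and the differences $D_v=E_v(\xi_v;x)-E_v(\xi_v;y)$ satisfy*
$$\|D\|\le Cd^{-1/2}\|x-y\|,\qquad\|D\|_\infty\le C\pi^{-1/2}\|x-y\|.\tag{6}$$

*Proof.* Treat each column type separately, and multiply $\Phi$ by a smooth cutoff. By Fourier inversion, the matrix $(X_{vu}\Phi(s_v,t_u))$ is an integral of matrices $D_1XD_2$, with $D_1,D_2$ diagonal and unitary, against a fixed integrable function. Its spectral norm is therefore at most $C\|X\|_2$. This gives the first bound in (4), one orthonormal coordinate of $h$ at a time. The second follows from the Cauchy–Schwarz inequality and Lemma 1(a).

For (5), take $h\equiv1$, $s_v=(x_v^*,\xi_v)$ and $t_u=(x_u^*,x_u)$. For (6), differentiate along the segment from $y$ to $x$ and apply (4). ∎

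**Lemma 3.** *Let $\xi$ maximize the likelihood at $v$ given $x$ over a convex set containing $y$. If a vector field $T$ satisfies $-\nabla T\succeq cI$ on this set, then*
$$c|\xi-y|\le|T(y)|+|S_v(\xi;x)-T(\xi)|.$$

*Proof.* Add the inequalities $c|\xi-y|^2\le\{T(y)-T(\xi)\}^T(\xi-y)$ and $0\le S_v(\xi;x)^T(\xi-y)$. ∎

### A.2 Error analysis in mean square

Fix constants $\gamma_0<\gamma_1<\gamma$ such that $(q_{\max}-q_{\min})/(q_{\max}+q_{\min})\le\gamma_0$ for large $N$.

**Lemma 4.** *Let $\|\hat M-M^*\|_F\le e\sqrt{np}$ with $0\le e\le c$, and let $k\le K\log N$. After a common orthogonal transformation of the iterates $x^t$ of Method 1, there are matrices $G_0=I,G_1,\dots,G_k$ with $\|G_t-I\|_2\le1/10$ and*
$$\|x^t-G_t\cdot x^*\|+\|G_t-G_{t-1}\|_2\le C(\gamma_1^te+d^{-1/2}),$$
*where $G_{-1}=I$.*

*Proof.* **Initial error.** Let $\hat M_r=\hat M\hat V\hat V^T$, a best approximation of $\hat M$ of rank at most $r$. Then
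$$\sigma_r(M^*)\|(I-\hat V\hat V^T)V^*\|_F\le\|M^*-\hat M_r\|_F\le2e\sqrt{np}.$$
Projection onto a ball is non-expansive, and the method is orthogonally equivariant. We may thus assume that $\|x^0-x^*\|\le Ce$.

**An angle bound.** Equip matrices with the norm $\|X\|_q^2=(np)^{-1}\sum_{i,j}q_{ij}X_{ij}^2$. Consider the subspaces
$$\mathcal T_1=\{\Delta A^{*T}\},\qquad\mathcal T_2=\{\Theta^*\Delta^T\},\qquad\mathcal T_0=\mathcal T_1\cap\mathcal T_2=\{\Theta^*HA^{*T}\},$$
and let $P_l$ be the $q$-orthogonal projection onto $\mathcal T_l$.

Let $X_1\in\mathcal T_1$ and $X_2\in\mathcal T_2$ have unit $q$-norm and be $q$-orthogonal to $\mathcal T_0$. In the Frobenius inner product, the orthogonal complements of $\mathcal T_0$ within $\mathcal T_1$ and $\mathcal T_2$ are orthogonal. Hence $X_1+X_2$ and $X_1-X_2$ have the same Frobenius distance to $\mathcal T_0$. Their $q$-distances to $\mathcal T_0$ are their $q$-norms, so
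$$\|X_1+X_2\|_q^2\le(q_{\max}/q_{\min})\|X_1-X_2\|_q^2.$$
As in Wielandt's inequality, this yields $\langle X_1,X_2\rangle_q\le\gamma_0$. Therefore
$$\|(I-P_0)P_1X\|_q\le\gamma_0\|X\|_q\quad\text{for }X\in\mathcal T_2.\tag{7}$$

**One round.** We describe a row update, as a column update is symmetric. Suppose that $\|G_{t-1}-I\|_2\le1/10$. Let $x^\circ=G_{t-1}\cdot x^*$, with factor matrices $\Theta^\circ$ and $A^\circ$. Put
$$\Delta=x^{t-1}-x^\circ,\qquad\rho_{t-1}=\|\Theta^\circ\Delta^T\|_q\asymp\|\Delta\|,$$
and suppose that $\rho_{t-1}\le c$. Define $h$ by $hA^{\circ T}=-P_1(\Theta^\circ\Delta^T)$, that is,
$$\sum_uw_uq_{vu}(h_v^Tx_u^\circ+x_v^{\circ T}\Delta_u)x_u^\circ=0\quad\text{for every row }v.$$
Then $\|h\|_\infty\le C\|\Delta\|$, so $x_v^\circ+h_v$ is feasible. Taylor's formula gives $|\bar S_v(x_v^\circ+h_v;x^{t-1})|\le C\|\Delta\|^2$. Lemma 3 with $T=\bar S_v(\cdot;x^{t-1})$, together with (2) and (5), yields
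$$\|x^t-x^\circ-h\|\le C(\rho_{t-1}^2+d^{-1/2}).\tag{8}$$

Let $X=(\Theta^{(t)}-\Theta^\circ)A^{\circ T}$. Write $P_0X=\Theta^\circ H^TA^{\circ T}$, so that $\|H\|_2\le C\|X\|_q$, and set $G_t=(I+H)G_{t-1}$. The factors $\Theta',A'$ of $G_t\cdot x^*$ satisfy
$$(\Theta^{(t)}-\Theta')A'^T=(\Theta^{(t)}-\Theta^\circ-\Theta^\circ H^T)(I+H)^{-T}A^{\circ T}.$$
The $q$-norm of this matrix is $\rho_t$, and its $q$-distance to $(I-P_0)X$ is at most $C\|X\|_q^2$. By (7) and (8),
$$\rho_t\le\gamma_0\rho_{t-1}+C(\rho_{t-1}^2+d^{-1/2}),\qquad\|G_t-G_{t-1}\|_2\le C(\rho_{t-1}+d^{-1/2}).$$
Since $e$ is small and $kd^{-1/2}\to0$, induction gives $\rho_t\le C(\gamma_1^te+d^{-1/2})$ and $\|G_t-I\|_2\le C(e+td^{-1/2})\le1/10$. ∎

### A.3 A reference sequence for all initial estimates

Fix a constant $C_0$ and an integer $k\le K\log N$. Let $\delta_0,\dots,\delta_k$ be non-random numbers with
$$\epsilon\le\delta_t\le\delta_{t-1}\le C_0\delta_t,\qquad\delta_0\le c.$$
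In this section, constants may depend on $C_0$. We consider sequences on alternating sides that satisfy
$$\|x^t\|_\infty\le2R,\qquad\sum_{t=0}^{k-1}\|x^t-x^*\|^2/\delta_t^2\le C_0.\tag{9}$$

**Lemma 5.** *On $\mathcal G$, outside an event of probability at most $N^{-3}$, the following holds. For every sequence satisfying (9), there are $y^0=x^*,y^1,\dots,y^k$ such that $\|y^t-x^*\|_\infty\le C\delta_t$ and*
$$E_v(y_v^t;y^{t-1})+\bar S_v(y_v^t;x^{t-1})=0\quad\text{for all }v\text{ and }1\le t\le k.\tag{10}$$

The sequence $x$ enters (10) only through population averages. We solve (10) once, with these averages left as formal variables. The algebra below is a standard weighted space of power series. The use of leave-one-out copies of a contraction follows Zhong and Boumal (2018).

*Proof.* **Step 1: encoding the sequence.** Choose a bounded neighborhood $\mathcal D\subset\mathbb C^r$ of the closed real ball of radius $2R$ such that, for every listed $b$, the function $b'(\xi^Ta)$ is holomorphic near the closure of $\mathcal D\times\mathcal D$. Consider the real Hilbert space of square-integrable holomorphic maps $\mathcal D\to\mathbb C^r$ that are real at real points.

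For each $t<k$ and each $u$, record the vector $x_u^t-x_u^*$ and, for every listed $b$, the map
$$\xi\mapsto b'(\xi^Tx_u^t)x_u^t-b'(\xi^Tx_u^*)x_u^*.$$
Each record has norm at most $C|x_u^t-x_u^*|$. Multiply it by $w_u^{1/2}/(C\delta_t)$ and concatenate all records. By (9), the result $\zeta$ lies in the unit ball of a non-random separable real Hilbert space $\mathcal H$.

The difference $\bar S_v(\cdot;x^{t-1})-\bar S_v(\cdot;x^*)$ is linear in these records. Cauchy's estimates and the Cauchy–Schwarz inequality over $u$ give, for $|h|\le c$,
$$\bar S_v(x_v^*+h;x^{t-1})=\bar S_v(x_v^*+h;x^*)+\sum_\alpha\Lambda^t_{v,\alpha}(\zeta)h^\alpha.\tag{11}$$
Here $\alpha$ runs over multi-indices, and the $\Lambda^t_{v,\alpha}:\mathcal H\to\mathbb R^r$ are non-random linear maps of norm at most $C^{|\alpha|+1}\delta_t$.

**Step 2: an algebra that is a Hilbert space.** Let $\mathcal A$ consist of sequences $g=(g_m)_{m\ge0}$, where $g_m$ is a symmetric Hilbert–Schmidt tensor of order $m$ on $\mathcal H$, with
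$$|g|^2=\sum_m(m+1)^2|g_m|^2<\infty.$$
This is a separable Hilbert space, and $\sum_m|g_m|\le\frac32|g|$. Define a product by
$$(gg')_m=\sum_{a+b=m}\mathrm{Sym}(g_a\otimes g'_b).$$
Since $m+1\le(a+1)+(b+1)$, Young's convolution inequality gives $|gg'|\le3|g||g'|$. For $|\zeta|\le1$, the evaluation $g(\zeta)=\sum_m\langle g_m,\zeta^{\otimes m}\rangle$ is linear and multiplicative, and
$$|g(\zeta)|\le\tfrac32|g|.\tag{12}$$

Constants and linear functionals on $\mathcal H$ belong to $\mathcal A$. A power series in at most $2r$ variables, with coefficients of norm at most $aC^{|\alpha|}$, converges when its arguments lie in a fixed small ball of $\mathcal A$. On that ball it is $Ca$-Lipschitz, and it commutes with evaluation at $\zeta$. If it has no terms of degree below two, it is $Ca\tau$-Lipschitz on any smaller ball of radius $\tau$. These facts apply to the series in (11) and to the Taylor series of $f_{vu}$ at $(x_v^*,x_u^*)$.

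**Step 3: a contraction.** We seek $\eta_v^t\in\mathcal A^r$, with $\eta^0=0$, at which
$$T_v^t(\eta)=E_v(x_v^*+\eta_v^t;x^*+\eta^{t-1})+\bar S_v(x_v^*+\eta_v^t;x^*)+\sum_\alpha\Lambda^t_{v,\alpha}(\eta_v^t)^\alpha$$
vanishes. For a constant $B\ge1$ to be chosen, let
$$\mathcal B=\{\eta:\|\eta^t\|_\infty\le B\delta_t\text{ for all }t\},\qquad\|\eta\|_\delta=\max_t\|\eta^t\|/\delta_t.$$
The constants below do not depend on $B$ as long as $B\delta_0$ is small.

Put $\mathcal I_v=\sum_uw_uq_{vu}x_u^*x_u^{*T}\succeq cI$. Expanding $f_{vu}$ gives
$$\mathcal I_v\eta_v^t+T_v^t(\eta)=E_v(x_v^*;x^*)+\Lambda^t_{v,0}+(\mathcal L\eta^{t-1})_v+\mathcal N_v^t(\eta),\tag{13}$$
where
$$(\mathcal Lh)_v=\pi^{-1}\sum_uw_u\{Z_{vu}I-W_{vu}b_{vu}''(m^*_{vu})x_u^*x_v^{*T}\}h_u.$$
The remainder $\mathcal N_v^t$ consists of

- the term $-\pi^{-1}\sum_uw_uW_{vu}b_{vu}''(m^*_{vu})x_u^*x_u^{*T}\eta_v^t$, whose coefficient is $O(\epsilon)$ on $\mathcal G$;
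- the terms of degree at least two from the functions $f_{vu}$;
- the terms with $\alpha\ne0$.

Hence $\mathcal N_v^t(0)=0$. By Step 2 and Lemma 1(a), for $\eta,\tilde\eta\in\mathcal B$,
$$|\mathcal N_v^t(\eta)-\mathcal N_v^t(\tilde\eta)|\le CB\delta_0\Big\{|\eta_v^t-\tilde\eta_v^t|+\pi^{-1}\sum_uw_u|W_{vu}|\,|\eta_u^{t-1}-\tilde\eta_u^{t-1}|\Big\}.\tag{14}$$

Let $\Psi(\eta)_v^t$ be the projection of $\eta_v^t+\mathcal I_v^{-1}T_v^t(\eta)$ onto the ball of radius $B\delta_t$ in $\mathcal A^r$. This projection is non-expansive. The operator $\mathcal L$ obeys (4). The averaging operator in (14) is bounded in $\|\cdot\|$ by Lemma 1(a) and Schur's test. Thus $\Psi:\mathcal B\to\mathcal B$ has Lipschitz constant
$$C(d^{-1/2}+B\delta_0)\le1/2$$
in $\|\cdot\|_\delta$. Let $\eta$ be its fixed point.

**Step 4: the projections are inactive.** For a vertex $s$, define $\Psi^{(s)}$ by setting the entries of $Z$ and $W$ incident to $s$ equal to zero. This preserves the bounds in Lemma 1(a). It also changes the $O(\epsilon)$ coefficient above by at most $C/d$, or makes it zero. So $\Psi^{(s)}$ is a $1/2$-contraction on $\mathcal G$ as well.

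Let $\eta^{(s)}$ be the limit of its iterates started from zero, and set $\eta^{(s)}=0$ if there is no limit. Then $\eta^{(s)}$ always lies in $\mathcal B$, and it is independent of the data incident to $s$.

At any point of $\mathcal B$, the maps $\Psi$ and $\Psi^{(s)}$ differ by at most $2B\delta_t$ at $s$. They agree at the other vertices on the side of $s$. At a vertex $v$ on the opposite side, they differ by at most $C\pi^{-1}w_s(|Z_{vs}|+|W_{vs}|)$. By Lemma 1(a), this last array has norm at most
$$Cw_s\pi^{-1/2}\le C(w_s/d)^{1/2}\le Cw_s^{1/2}\delta_t.$$
The contraction property therefore gives $\|\eta-\eta^{(s)}\|_\delta\le CBw_s^{1/2}$.

Now apply Lemma 1(b), in the Hilbert space $\mathcal A^r$, to $\eta^{(s)}$. Apply the second bound in (4) to $\eta-\eta^{(s)}$. Outside an event of probability at most $2kN^{-4}$, we obtain for all $s$ and $t$
$$|(\mathcal L\eta^{t-1})_s|\le CB\delta_t\{\epsilon+(w_s/\pi)^{1/2}\}\le CB\epsilon\delta_t.$$
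On $\mathcal G$, we also have $|E_s(x_s^*;x^*)|\le C\epsilon$. By (13) and (14),
$$|\eta_s^t+\mathcal I_s^{-1}T_s^t(\eta)|\le C(1+B\epsilon+B^2\delta_0)\delta_t.$$
Choose $B$ large and then $\delta_0$ small, so that this is less than $B\delta_t$. No projection is active, and hence $T_v^t(\eta)=0$ for all $v$ and $t$.

The solution $\eta$ does not depend on the sequence $x$. For any sequence satisfying (9), set $y_v^t=x_v^*+\eta_v^t(\zeta)$. The claims follow from (11) and (12). ∎

**Lemma 6.** *On the event of Lemma 5, every trajectory satisfying (9) obeys*
$$\|x^t-x^*\|_\infty\le C\delta_t+C^t\pi^{-1/2}d^{-(t-1)/2}\|x^0-x^*\|,\qquad1\le t\le k.$$

*Proof.* Take $y$ from Lemma 5, and let
$$T(\xi)=S_v(\xi;y^{t-1})+\{\bar S_v(\xi;x^{t-1})-\bar S_v(\xi;y^{t-1})\}.$$
The derivative of the term in braces has norm at most $C\|x^{t-1}-y^{t-1}\|\le C\delta_0$. By (3), $-\nabla T\succeq cI$ on the ball of radius $2R$. Moreover, $T(y_v^t)=0$ by (10), and $|y_v^t|\le3R/4$. Lemma 3 gives
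$$c|x_v^t-y_v^t|\le|E_v(x_v^t;x^{t-1})-E_v(x_v^t;y^{t-1})|.$$
By (6),
$$\|x^t-y^t\|\le Cd^{-1/2}\|x^{t-1}-y^{t-1}\|,\qquad\|x^t-y^t\|_\infty\le C\pi^{-1/2}\|x^{t-1}-y^{t-1}\|.$$
Use the first inequality $t-1$ times and the second once. ∎

### A.4 Completion of the proof

Fix $k$, and replace the iterates by $G_k^{-1}\cdot x^t$, with $G_k$ from Lemma 4. This gives a trajectory with the same output. Summing the increments of $G_t$ shows that
$$\|x^t-x^*\|\le C\{\gamma_1^te+(k-t+1)d^{-1/2}\}.$$

Take $\delta_t=\gamma^te+(k-t+1)\epsilon$. Assumption 3 gives $\delta_0=e+o(1)$, and
$$\sum_{t<k}\|x^t-x^*\|^2/\delta_t^2\le C\sum_{t<k}\{(\gamma_1/\gamma)^{2t}+1/\log N\}\le C.$$
Thus (9) holds for every input in the definition of $\mathrm{Err}_k(e)$. Since $e\ge d^{-1/2}$, we also have $\|x^0-x^*\|\le Cke$.

By Lemma 6, both $\|x^{k-1}-x^*\|_\infty$ and $\|x^k-x^*\|_\infty$ are at most $C(\epsilon+\gamma^ke)+C^kL_ke$. All factors are bounded, so the same bound holds for the entries of $\tilde M^{(k)}-M^*$. A union bound over $k$ finishes the proof. ∎

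## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

We compare the outputs from two inputs.

**The first input** is $M^*$. Call its iterates $\bar x^t$, with $\bar x^0=x^*$. Lemma 4 with $e=0$ gives $\|\bar x^t-x^*\|\le Ckd^{-1/2}$, so (9) holds with $\delta_t\equiv k\epsilon$. Lemma 6 then yields
$$\max_{t\le k}\|\bar x^t-x^*\|_\infty\le Ck\epsilon=o(1).$$
In particular, each $\bar x_v^t$ with $t\ge1$ is an interior maximizer of a strictly concave function.

**The second input** rescales some columns. Choose a vertex $v_0$ updated in round $k-1$ with $|x^*_{v_0}|\ge c$. Let $V_t$ be the set of endpoints of walks of length $k-1-t$ from $v_0$. Then $V_0$ consists of columns. On $\mathcal G$, row degrees are at most $Cp\pi$ and column degrees are at most $Cn\pi$. If $n\asymp p$ or $k=2$, it follows that
$$|V_0|/p\le C^k\pi d^{k-2}=C^kL_k^{-2}.$$
For $0<\tau\le c$, let $\hat A$ be $A^*$ with the rows in $V_0$ multiplied by $1+\tau$, and let $\hat M=\Theta^*\hat A^T$. Both $\|\hat A-A^*\|$ and $\|\hat M-M^*\|_F/\sqrt{np}$ are at most $C^k\tau/L_k$.

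Up to an orthogonal matrix, Step 1 returns $\hat A(\hat A^T\hat A/p)^{-1/2}$, and its projection is inactive. The normalizing matrix is $I+O(\tau)$. Undoing it gives a trajectory $x^t$ with $x^0=\hat A$ and the same output.

**Comparison.** We claim that
$$x_v^t=(1+\tau)^{(-1)^t}\bar x_v^t\quad\text{for }v\in V_t,\ 0\le t\le k-1.\tag{15}$$
This holds for $t=0$. If it holds at $t-1$, then all covariates in the regression at $v\in V_t$ have been multiplied by the same number. The inversely rescaled vector is a feasible stationary point of a strictly concave objective, so it is the maximizer. This proves (15).

Next, apply Lemma 3 with $T=S_v(\cdot;\bar x^{t-1})$ and $y=\bar x_v^t$:
$$c|x_v^t-\bar x_v^t|\le|S_v(x_v^t;x^{t-1})-S_v(x_v^t;\bar x^{t-1})|.\tag{16}$$
By (6) and the Lipschitz continuity of $\bar S_v$, we get $\|x^t-\bar x^t\|\le C\|x^{t-1}-\bar x^{t-1}\|$. Hence $\|x^k-\bar x^k\|\le C^k\tau/L_k$.

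Put $\lambda=(1+\tau)^{(-1)^{k-1}}$. By (15), the two outputs differ at entry $(v_0,u)$ by
$$(\lambda-1)(\bar x_{v_0}^{k-1})^T\bar x_u^k+\lambda(\bar x_{v_0}^{k-1})^T(x_u^k-\bar x_u^k).$$
The root mean square over $u$ is at least $c\tau-C^k\tau/L_k$. This is at least $c\tau/2$ if $L_k\ge C_1^k$ for a sufficiently large constant $C_1$. One of the two outputs therefore has entrywise error at least $c\tau/4$. The choice $\tau=c\min\{1,C_1^{-k}L_ke\}$ makes both inputs admissible and proves the bound.

For $k=2$, (16) and Lemma 1(a) also give $\|x^t-\bar x^t\|_\infty\le C\tau$ for $t=1,2$. No constraint is then active for either input, so both outputs agree with those of the procedure of Chen and Li (2022). ∎

### B.2 Proof of Theorem 4

The proof combines a chain of indistinguishable inputs, as in impossibility proofs for distributed consensus (Fischer et al., 1985), with the variance drop inequality (see Madiman and Barron, 2007).

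**A prior.** Group the rows into pairs, and likewise the columns. For each pair $l$, draw an independent Haar orthogonal $2\times2$ matrix $O_l$, and take the columns of $\sqrt2\,O_l$ as its two factor vectors. Then $\Theta^T\Theta=nI$ and $A^TA=pI$, so $M^*=\Theta A^T$ satisfies Assumption 2 with $R=3$.

Generate each $Y_{ij}$ from $m^*_{ij}$ and an independent uniform variable. For a fixed orthogonal $Q$, replacing $O=(O_l)$ by $QO=(QO_l)$ preserves the prior, the matrix $M^*$ and the data.

Condition on a missing pattern with all degrees at most $Cd$, an event whose probability tends to 1. Contract each pair to a point, and let $B(l)$ be the ball of radius $s$ around the row pair $l$ in the contracted graph. With a suitable constant in the definition of $\beta$, every ball of radius $s$ has at most $\beta n/2$ points. Hence each point lies in at most a fraction $\beta$ of the sets $B(l)$.

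Let $m=1+\lfloor\log N/\log(1/\beta)\rfloor$. For $m$ independent uniformly chosen row pairs, the intersection of their balls has expected size at most $N\beta^m<1$. So there are $l_1,\dots,l_m$ with $\bigcap_hB(l_h)=\emptyset$.

**Accuracy forces a common orientation.** Suppose that $\mathrm{Err}(e)\le\delta\le c$. For an admissible input, let $\sqrt2\,\tilde O_l$ have the two outputs of the row pair $l$ as its columns. Put $G_l=\tilde O_lO_l^T$. Multiplying $\tilde\Theta\tilde A^T-M^*$ on the right by $A/p$ shows that
$$(A^T\tilde A/p)\,G_l=I+O(\delta)\quad\text{for all }l.$$
Thus all $G_l$ are invertible, and $G_{l'}=G_l\{I+O(\delta)\}$.

Let $U_l$ be the orthogonal polar factor of $G_l$, with the convention that the polar factor of a singular matrix is zero. For an invertible $2\times2$ matrix $G$, this factor equals
$$\frac{G+\operatorname{sign}(\det G)\operatorname{cof}(G)}{\sigma_1(G)+\sigma_2(G)},$$
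and the cofactor matrix is linear in $G$. It follows that
$$\|U_l-U_{l'}\|_F\le C\delta,\qquad\det U_l=\det U_{l'}\quad\text{for all }l,l'.\tag{17}$$
Write $U_l(O)$ for the value of $U_l$ when both the true factors and the input are $O$.

**A chain of inputs.** Let $Q$ be orthogonal with $C\|Q-I\|_2\,\beta^{1/2}\le e$. Put $B_0=B(1)$ and $B_h=B_{h-1}\cap B(l_h)$. Input $h$ uses $QO_l$ on $B_h$ and $O_l$ elsewhere. All these inputs are admissible, and they have the following properties.

- Input $m$ is $O$, since $B_m$ is empty.
- Inputs $h-1$ and $h$ agree on $B(l_h)$, so they give the same $U_{l_h}$.
- Input 0 agrees with $QO$ on $B(1)$, so it gives $U_1=U_1(QO)Q$.

Applying (17) to each input yields
$$\|U_1(QO)Q-U_1(O)\|_F\le Cm\delta,\qquad\det U_1(QO)\det Q=\det U_1(O).\tag{18}$$

Let $\bar U(O)$ and $\bar D(O)$ be the averages of $U_l(O)$ and $\det U_l(O)$ over the row pairs. Take $J=\lceil C\beta^{1/2}/e\rceil$, and let $Q$ be the smallest rotation with $Q^J=-I$. Since $\mathrm{Err}(e)$ depends on $O$ only through $M^*$, we may apply (18) to $O,QO,\dots,Q^{J-1}O$. This gives
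$$\|U_1(-O)+U_1(O)\|_F\le CJm\delta.$$
Together with (17), we conclude that
$$\mathrm{Err}(e)\le c/(Jm)\quad\text{implies}\quad\|\bar U(-O)-\bar U(O)\|_F\ge1.\tag{19}$$
If $e\ge C\beta^{1/2}$, we may instead take $Q$ to be a fixed reflection. Then (17) and (18) show that
$$\mathrm{Err}(e)\le c\quad\text{implies}\quad|\bar D(QO)-\bar D(O)|=2.\tag{20}$$

**Concentration.** Given the missing pattern, the $U_l(O)$ are bounded functions of independent variables. Each variable enters at most a fraction $\beta$ of them. So each non-constant component of the Hoeffding decomposition is present in at most a fraction $\beta$ of the $U_l(O)$. Applying the Cauchy–Schwarz inequality to each component and summing gives
$$\mathbb E\|\bar U(O)-\mathbb E\bar U(O)\|_F^2\le2\beta,\qquad\operatorname{Var}\bar D(O)\le\beta.$$
The law of these averages is unchanged when $O$ is replaced by $-O$ or $QO$. By Chebyshev's inequality, the conclusions of (19) and (20) have probability $O(\beta)$.

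Hence some $M^*$ in the support of the prior makes the corresponding premise hold with probability $o(1)$. Finally, $1/J\ge c\min\{1,\beta^{-1/2}e\}$ and $m\le2\log N/\log(1/\beta)$. ∎

## C Proof of the Corollaries

For Corollary 1, $L_k\asymp n^{\{1-(k-1)\alpha\}/2}$ and $C^k$ is a constant. If $(k-1)\alpha<1$, then $L_k\to\infty$ and $L_ke\gg\epsilon+e$. Theorems 2 and 3, together with the trivial bound $\mathrm{Err}_k(e)\le2R^2$, give the first claim. Otherwise $L_k\lesssim1$, and Theorem 2 gives the second.

For Corollary 2, note that $d\to\infty$, $k_*\to\infty$, and $e\ge n^{-o(1)}$. If $k\le(1-\kappa)k_*$, then $C^{-k}L_k\ge n^{\kappa/3}$, and Theorem 3 applies. If $k\ge(1+\kappa)k_*$, then $C^kL_k\le n^{-\kappa/3}\le\epsilon$, and Theorem 2 applies.

For Corollary 3, the stated $k$ is $O(\log N)$. It satisfies $\gamma^k\le1/d$ and $C^kL_k\le Nd^{-k/4}\le1/N$. Theorem 2 completes the proof. ∎
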